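# Sequential Transfer Denoising under Ambient and Rank Growth: The Price of Keeping Only the Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chai, Liu and Yan (2026) showed that a low-rank plus sparse matrix can be denoised at the cost of its innovation when a data-rich source supplies accurate subspaces. We study this principle along a sequence of $M$ equally noisy tasks. If past data may be kept, the principle survives: the cumulative risk is at most the sum of the increments, up to one logarithm. If only a small summary is kept, such as subspace anchors, it fails. For $p\times p$ tasks of rank $r\le\sqrt M$ in Gaussian noise, the minimax cumulative risk is then $Mr^2+rp\sqrt M$ instead of $Mr^2+rp$. This holds, up to logarithms, for every memory budget from $rp$ to $p\sqrt M$ bits. The lower bound allows unlimited computation, and an efficient estimator attains it. Under sub-Gaussian noise with dependent entries, a summary of anchor size can give no polynomial benefit from transfer during the first $p$ tasks.

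**Keywords:** Transfer learning; matrix denoising; continual learning; memory lower bounds; minimax rates.

## 1 Introduction

A system whose feature space grows over time meets many related estimation problems in succession. The usual way to transfer between them is to fit the current task, keep its learned subspaces, and discard its data. This is attractive because the subspaces occupy far less memory than the observations.

Chen et al. (2026) analyze one such step. A source task yields row and column anchors. The target then pays for its coefficients, its new directions, its sparse edits and the error in the anchors. Their model is stated for $M$ tasks, but their theory treats two, with a source that is already well estimated. When no task is data-rich, iterating their bound only accumulates anchor error, so the subspaces must be learned from the sequence as a whole.

This paper asks **whether each innovation can be paid for only once, and whether anchors suffice to achieve this**. The first answer is yes and the second is no. The table gives the minimax average risk per task for rank one and $M\le p$, up to logarithms.

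| Kept between tasks | Gaussian noise | Dependent sub-Gaussian noise |
|---|---|---|
| Nothing | $p$ | $p$ |
| Any summary of anchor size | $p/\sqrt M$ | $p$ |
| All past data | $p/M$ | $p/M$ |

**Novelty and technical challenges.**
The main result is the Gaussian lower bound. It must hold for memories much larger than $p$, since rank-$r$ anchors already take $rp$ numbers. The natural approach is to show that the memory is nearly independent of the subspaces. The obstacle is that a large memory can sketch $\sum_mY_mY_m^\top$ and so collect much information about each subspace separately, even when it cannot locate either.

We first construct noise that cancels this one-sided information, and show that the remaining information cannot accumulate in a small memory. We then restore independent Gaussian noise by adding a component that the estimator may see for free. Revealing this component changes the posterior, and hence what must be cancelled, so it is built in adaptive rounds.

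**Contributions.**

- We prove that, with full memory, the cumulative risk is governed by the total innovation. The bound covers ambient growth, rank growth, sparse edits and dependent noise, with no incoherence or eigengap condition (Theorem 4.1).
- We prove an unconditional lower bound for every memory budget. An efficient estimator matches it throughout a polynomial range of budgets (Theorems 4.2 and 4.3).
- We show that dependence among noise entries can remove the benefit of anchors while leaving full-memory transfer intact (Theorem 4.5).

### 1.1 Related Work and Our Distinction

**Matrix Transfer and Shared Representations.**
Chen et al. (2026) build on the single-task theory of Chai and Fan (2024). Other recent work transfers spectral information from a source to a target (Zhao et al., 2026; arXiv:2612.12296). Maurer et al. (2016) study many tasks observed jointly. Balcan et al. (2015) and Cao et al. (2022) learn a representation sequentially by enlarging a dictionary, as the first step of our algorithm does. **In contrast**, we allow every task to be too weak to reveal any direction, and we determine the loss from discarding its data.

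**Memory in Continual Learning.**
Chen, Papadimitriou and Peng (2022) show that memory linear in the number of tasks can be needed to remain accurate on *past* tasks. Our estimator is never asked about a past task. Its memory serves only to improve future estimates.

**Streaming Lower Bounds and Tensor PCA.**
Stacking our tasks gives a low-rank tensor. The factor $\sqrt M$ corresponds to the conjectured computational threshold of tensor PCA (Montanari and Richard, 2014; Zhang and Xia, 2018). The closest unconditional results are those of Dudeja and Hsu (2024), who bound the product of sample size, passes and memory for independent noisy copies of one fixed tensor. See also Ding et al. (2026), and arXiv:2612.42591 for mixtures and non-Gaussian component analysis. In our problem each slice has its own unknown coefficients, and the bound stays sharp as memory grows polynomially.

**Techniques.**
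Our potential argument adapts Raz (2017) and Garg et al. (2018). One of our ensembles is a Gaussian relative of the vector-in-subspace problem (Klartag and Regev, 2011). We use second-order concentration as in Bobkov et al. (2017), and the Bingham envelope of Kent et al. (2018). Negative spikes also appear in the reductions of Brennan and Bresler (2020). Our estimator uses the rule of Oja (1982) with a random step, an idea that gives nearly optimal online PCA in arXiv:2612.21107. We claim no novelty for that ingredient, and prove the version we need.

## 2 Problem Setup and Transfer Model

### 2.1 Ambient and Representation Growth

For $m=1,\dots,M$ we observe
$$
Y_m=\Theta_m+W_m\in\mathbb R^{p_m\times q_m},\qquad \Theta_m=U_mA_mV_m^\top+S_m .
$$
The dimensions are known, nondecreasing and at most $p$. We identify each matrix with its zero padding.

The orthonormal frames $U_m,V_m$ are obtained by appending $\delta_{r,m}\ge0$ columns to $U_{m-1},V_{m-1}$, starting from empty frames. They have $r_m$ columns. The sparse part satisfies $S_0=0$ and $\|S_m-S_{m-1}\|_0\le\delta_{s,m}$. The coefficients are otherwise arbitrary, subject to $\|A_m\|_F\le R$ and $\|S_m\|_{\max}\le R$ for some $R\ge1$. The **total innovation** and the logarithmic factor are
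$$
\mathcal I=\sum_{m=1}^M\{r_m^2+\delta_{r,m}(p_m+q_m)+\delta_{s,m}\},\qquad \ell=\log(epMR).
$$
We assume $\mathcal I\ge1$, normalize the noise level to one, and use two noise models.

**Assumption G.** All noise entries are independent $N(0,1)$.

**Assumption SG.** For all $m$ and $T$, we have $\mathbb E[e^{\langle W_m,T\rangle}\mid W_1,\dots,W_{m-1}]\le e^{\|T\|_F^2/2}$.

### 2.2 Estimators with Bounded Memory

A **$b$-bit estimator** has states $Z_m\in\{0,1\}^b$, with $Z_0$ fixed, and computes
$$
\widehat\Theta_m=g_m(Z_{m-1},Y_m,\omega),\qquad Z_m=f_m(Z_{m-1},Y_m,\omega).
$$
The maps $f_m,g_m$ are arbitrary measurable functions. The random seed $\omega$ is independent of the data and is not charged to memory. Thus the estimator sees the current task in full and may compute without limit. Rank-$r$ anchors stored to polynomial precision take $O(rp\ell)$ bits.

For $1\le r\le p$, let $\mathcal C(p,r)$ be the set of sequences above with $r_M\le r$ and no sparse part. Under Assumption G, define
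$$
\mathfrak R_b=\inf_{b\text{-bit estimators}}\ \sup_{\mathcal C(p,r)}\ \sum_{m=1}^M\mathbb E\|\widehat\Theta_m-\Theta_m\|_F^2 .
$$
Define $\mathfrak R_\infty$ in the same way, letting $\widehat\Theta_m$ depend on all of $Y_1,\dots,Y_m$. All lower bounds assume $R\ge3r\sqrt p$. The letters $c,C$ and the symbol $\lesssim$ refer to positive universal constants.

## 3 Estimation Methods: Aggregation and Anchored Tracking

### 3.1 Aggregation with Full Memory

Fix the increments $(\delta_{r,m},\delta_{s,m})$. A sequence is described by its appended columns, its coefficient matrices, and the positions and new values of its edits. Round all real parameters to a grid of mesh $(epMR)^{-C}$. This gives a finite set $\mathcal N$ of sequences $F=(F_m)$ with $\log|\mathcal N|\lesssim\mathcal I\ell$. Every sequence in the model is within total squared distance one of $\mathcal N$. Use the exponential weights (cf. Leung and Barron, 2006)
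$$
\widehat\Theta_m=\sum_{F\in\mathcal N}w_m(F)F_m,\qquad w_m(F)\propto\exp\Big(-\tfrac14\sum_{j\le m}\|Y_j-F_j\|_F^2\Big).\tag{3.1}
$$

### 3.2 Anchored Tracking with Small Memory

The second estimator stores strong directions permanently and follows weak ones with a moving frame. Set
$$
k_0=\lfloor r\log_2(1+R^2)\rfloor,\qquad k=r+k_0,\qquad \eta=1/(p\sqrt M).
$$
If $p<Cr\ell$, the estimator returns $Y_m$. Otherwise it pads $Y_m$ to size $p\times p$ with fresh Gaussian noise. It then mixes $Y_m$ with two fresh standard Gaussian matrices by a $3\times3$ orthogonal matrix with constant first column. This gives three independent copies $Y_m^{[j]}=\Theta_m/\sqrt3+G_m^{[j]}$ with standard Gaussian noise.

For the column space, the state consists of a list of integer vectors with span $D$, and a frame $Q\in\mathbb C^{p\times k}$. The row space is treated in the same way, using transposes. We write $P_D$ for the orthogonal projector onto $D$.

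**Algorithm 1 (Anchored Tracking).** Start with an empty list and a Haar-distributed orthonormal frame $Q_0$. Draw $\zeta$ once from the density $\frac\pi2(1+\cosh\pi\zeta)^{-1}$. At task $m$:

1. While $\|(I-P_D)Y_m^{[1]}\|_2>12\sqrt p$, take a top right singular vector $z$ of this matrix and append $Y_m^{[1]}z$, rounded to $\mathbb Z^p$. Leave the loop instead if the list already has $k_0$ vectors or the new vector has norm above $R+4\sqrt p$.
2. Let $\mathcal U_m$ be the real span of $D$ and the columns of $\operatorname{Re}Q_{m-1}$ and $\operatorname{Im}Q_{m-1}$. Let $\mathcal V_m$ be its row analogue. Output $\sqrt3\,P_{\mathcal U_m}Y_m^{[3]}P_{\mathcal V_m}$, cropped to size $p_m\times q_m$.
3. With a fresh standard Gaussian matrix $G$, set $T_m=(I-P_D)Y_m^{[2]}+P_DG$ and $N_m=T_mT_m^\top$.
4. Orthonormalize the columns of $e^{(1+i\zeta)\eta N_m}Q_{m-1}$ and round the result to obtain $Q_m$.

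Rounding uses subtractive dither. The seed supplies a uniform phase $\vartheta$ and a uniform point $\Xi$ of the fundamental cube of $(2Mp)^{-1}(\mathbb Z+i\mathbb Z)^{p\times k}$. We store the lattice point nearest to $e^{-i\vartheta}Q+\Xi$, and decode by subtracting $\Xi$ and multiplying by $e^{i\vartheta}$. The error has norm at most $1/(2M)$ and is independent of everything computed earlier. Its law is invariant under multiplication by a phase. The whole state takes $O(rp\ell^2)$ bits.

## 4 Theoretical Guarantees

**Full memory.**

**Theorem 4.1 (Each innovation is paid for once).** Under Assumption SG, the estimator (3.1) satisfies, for every sequence $(\Theta_m)$,
$$
\sum_m\mathbb E\|\widehat\Theta_m-\Theta_m\|_F^2\le C\,\mathcal I\ell+4\inf_{\Theta'}\sum_m\|\Theta_m-\Theta_m'\|_F^2 ,
$$
where $\Theta'$ ranges over the model of Section 2.1. Moreover,
$$
Mr^2+rp\ \lesssim\ \mathfrak R_\infty\ \lesssim\ (Mr^2+rp)\ell .
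$$

**Bounded memory.**

**Theorem 4.2 (Main lower bound).** Under Assumption G, for all $p,r,M,b$ there is a prior on $\mathcal C(p,r)$ under which every $b$-bit estimator satisfies, at every task $m\le M$,
$$
\mathbb E\|\widehat\Theta_m-\Theta_m\|_F^2\ \gtrsim\ r^2+\frac{rp^2}{(b+p\sqrt M)\log^2(ep)} .
$$

**Theorem 4.3 (Matching upper bound).** Under Assumption G, Algorithm 1 uses $O(rp\ell^2)$ bits and $O(r\ell)$ matrix factorizations per task. On $\mathcal C(p,r)$ its cumulative risk is at most $C\ell^2(Mr^2+rp\sqrt M)$.

Together these give the rate.

**Corollary 4.4 (The price of keeping only the anchors).** If $Crp\ell^2\le b\le Cp\sqrt M\ell^2$, then
$$
\ell^{-4}(Mr^2+rp\sqrt M)\ \lesssim\ \mathfrak R_b\ \lesssim\ \ell^{2}(Mr^2+rp\sqrt M).
$$

Enlarging the memory from $rp$ to $p\sqrt M$ therefore gains only logarithmic factors. Theorem 4.2 also shows that $\mathfrak R_b\le\kappa(Mr^2+rp)$ forces
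$$
b+p\sqrt M\ \gtrsim\ \frac{\min\{Mp,\ p^2/r\}}{\kappa\log^2(ep)}.
$$
So for $C\kappa^2\log^4(ep)\le M\le p/r$, the incremental rate needs memory growing linearly in the number of tasks, although the tasks share only $O(rp)$ parameters.

**A perfect source does not help.** Suppose an earlier task is known exactly and stored for free. Let $p$ new rows and columns then arrive, carrying $r$ new directions that persist for $M$ tasks. Placing the prior of Theorem 4.2 in the new block gives the same lower bound, because the rest of each matrix can be generated from the seed.

**Dependent noise.**

**Theorem 4.5 (Anchors can be useless).** Let $b\ge p$. There is a prior over sequences in $\mathcal C(p,1)$ and noise laws, with noise independent across tasks and satisfying Assumption SG, under which every $b$-bit estimator satisfies, at every task $m\le M$,
$$
\mathbb E\|\widehat\Theta_m-\Theta_m\|_F^2\ \gtrsim\ \frac{p^2}{(b+\sqrt{Mb})\log^2(ep)} .
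$$

Take $M=p$, $b=p\operatorname{polylog}p$ and $R$ polynomial in $p$. The risk at every task is then at least $p/\operatorname{polylog}p$, while a rank-one SVD of each task alone has risk $O(p)$. Under the same noise, Theorem 4.1 gives average risk $O(\log p)$.

## 5 Application to Streaming Tensor PCA

Let $u\otimes v\otimes z$ be observed in standard Gaussian noise, with $u,v,z\in\mathbb R^p$ and $|u|=|v|=1$. Estimation is possible once $|z|\gg\sqrt p$, while known efficient methods need $|z|\gtrsim p^{3/4}$ (Montanari and Richard, 2014; Zhang and Xia, 2018). Our proof establishes the larger threshold without a hardness conjecture, for algorithms that read one slice at a time.

**Corollary 5.1.** For large $p$ there is a prior with $|z|\ge cp^{3/4}/\log p$ and the following property. If an algorithm reads the slices once, keeps $p^{3/2}$ bits between them, and outputs unit vectors $\widehat u,\widehat v$, then $\mathbb E|\langle u,\widehat u\rangle\langle v,\widehat v\rangle|\le C/\log p$.

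This is Proposition C.1 with $M=p$ and $T=\widehat u\widehat v^\top$.

## 6 Conclusion

Transfer at incremental cost is possible along an entire growing sequence, but subspace anchors do not carry enough information to achieve it. Several questions remain open. Our bounds do not match in general when $r\gg\sqrt M$ or $b\gg p\sqrt M$. The small-memory upper bound does not cover sparse edits. The full-memory estimator takes exponential time.

## Appendix A. Proof of Theorem 4.1

For $F\in\mathcal N$, put
$$
d_m=\|F_m-\Theta_m\|_F^2,\qquad l_m=\tfrac14d_m-\tfrac12\langle W_m,F_m-\Theta_m\rangle .
$$
Then $w_m\propto\exp(-\sum_{j\le m}l_j)$. Let $H_m$ be the average of this exponential over $\mathcal N$, so $H_0=1$. Jensen's inequality gives
$$
\tfrac18\|\widehat\Theta_m-\Theta_m\|_F^2\le\log\sum_Fw_me^{d_m/8}=\log\sum_Fw_{m-1}e^{d_m/8-l_m}+\log\frac{H_{m-1}}{H_m}.
$$
By Assumption SG, $e^{d_m/8-l_m}$ has conditional mean at most one given the past. So the first term on the right has nonpositive expectation. Summing over $m$ and keeping one term of $H_M$ yields
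$$
\sum_m\mathbb E\|\widehat\Theta_m-\Theta_m\|_F^2\le-8\,\mathbb E\log H_M\le8\log|\mathcal N|+2\min_F\sum_md_m .
$$
This proves the oracle inequality. After zero padding, every sequence in $\mathcal C(p,r)$ fits the schedule that introduces all $r$ directions at task 1. That gives the upper bound on $\mathfrak R_\infty$.

For the lower bound, fix the frames and let all entries of all $A_m$ be independent signs. The Bayes risk at each task is at least $cr^2$. Alternatively, fill $r$ columns of $\Theta_1$ with independent signs and let all other signals vanish. The Bayes risk is then at least $crp$. ∎

## Appendix B. Two Ensembles That Small Memories Cannot Learn

In this appendix $p$ exceeds a large universal constant.

### B.1 From a moment inequality to a memory bound

**Lemma B.1.** Let $(\theta,Y)$ have marginals $\pi$ and $\nu$. Let $0<\epsilon\le1/2$ and $n\ge b+\log_2(1/\epsilon)$. Suppose every measurable $\phi$ with values in $[\epsilon,2]$ satisfies
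$$
\big\|\mathbb E[\phi(\theta)\mid Y]\big\|_{L^n(\nu)}\le e^{1/M}\,\mathbb E\phi(\theta).\tag{B.1}
$$
Draw $\theta\sim\pi$ and feed conditionally independent copies $Y_1,\dots,Y_M$ to a deterministic $b$-bit estimator. Let $\mu_m$ be the law that $Z_m$ would have if the inputs were i.i.d. from $\nu$. Then there are events $\mathcal G_m$, determined by $\theta,Y_1,\dots,Y_m$, such that
$$
\mathbb P(\mathcal G_m^c)\le156M^2\epsilon,\qquad \mathbb P(\theta\in d\theta,\ Z_m=z,\ \mathcal G_m)\le12\,\pi(d\theta)\mu_m(z).
$$

*Proof.* Let $\mathcal G_0$ be the sure event and $L_0=L_0^+=1$. Recursively define
$$
\mathbb P(\theta\in d\theta,\ Z_m=z,\ \mathcal G_{m-1})=L_m^+(z,\theta)\,\pi(d\theta)\mu_m(z),
$$
$$
\mathcal G_m=\mathcal G_{m-1}\cap\{L_m^+(Z_m,\theta)\le12\},\qquad L_m=L_m^+\mathbf 1\{L_m^+\le12\}.
$$
Since $L_{m-1}\le12$, we have $\mathbb P(Z_m=z,\mathcal G_{m-1})\le12\mu_m(z)$. So $L_m^+$ is well defined, and the second claim holds by construction.

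Fix $\phi$ with values in $[0,1]$ and put $\Phi_m(z)=\int\phi L_m^+(z,\cdot)\,d\pi$. Write $\mathsf K\psi(Y)=\mathbb E[\psi(\theta)\mid Y]$. When the inputs are i.i.d. from $\nu$, the definitions give
$$
\Phi_m(Z_m)=\mathbb E\big[\mathsf K\big(\phi L_{m-1}(Z_{m-1},\cdot)\big)(Y_m)\ \big|\ Z_m\big].
$$
Apply Jensen's inequality, and then (B.1) to $\phi L_{m-1}(z,\cdot)/12+\epsilon$ for each $z$. This gives
$$
\|\Phi_m\|_{L^n(\mu_m)}\le e^{1/M}\big(\|\Phi_{m-1}\|_{L^n(\mu_{m-1})}+12\epsilon\big).
$$
Hence $\|\Phi_m\|_{L^n(\mu_m)}\le e(\mathbb E\phi+12M\epsilon)$. Every state with $\mu_m(z)\ge2^{-n}$ therefore satisfies, for every such $\phi$,
$$
\Phi_m(z)\le6\,\mathbb E\phi+72M\epsilon .
$$
For such a state choose $\phi=\mathbf 1\{L_m^+(z,\cdot)>12\}$. Then $\mathbb E\phi\le\Phi_m(z)/12$, so $\Phi_m(z)\le144M\epsilon$. These states contribute at most $144M\epsilon$ to $\mathbb P(\mathcal G_{m-1}\setminus\mathcal G_m)$. The other states contribute at most $12\cdot2^{b-n}\le12\epsilon$. Summing over $m$ finishes the proof. ∎

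### B.2 The ensembles

Call a law *regular* if it has density $e^{-V}$ on a convex set, with $\nabla^2V\succeq I/2$. By the Bakry–Émery criterion (Bakry et al., 2014) and Bobkov and Götze (1999, Theorem 2.1), a regular law satisfies
$$
\operatorname{Var}f\le2\,\mathbb E|\nabla f|^2,\qquad \mathbb Ee^{f-\mathbb Ef}\le e^{\|f\|_{\rm Lip}^2},\qquad \mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{2|\nabla f|^2}.\tag{B.2}
$$

Let $\tau>0$ satisfy $\tau^2p\le c$. For $Y\in\mathbb R^{p\times p}$ put
$$
B=B(Y)=\tau\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix}.
$$
Draw $Y\sim\nu$, and then $w=(x,y)\sim N(0,\Sigma)$ in $\mathbb R^p\times\mathbb R^p$, in one of two ways.

- **Ensemble I.** $\Sigma=I+B$, and $\nu$ is the standard Gaussian law conditioned on $\|Y\|_2\le3\sqrt p$. Put $\chi(Y)=0$.
- **Ensemble II.** $\Sigma=(I-B+B^2)^{-1}$, and $\nu(dY)\propto e^{-\|Y\|_F^2/2}(\det\Sigma)^{1/2}dY$. Put $\chi(Y)=\sqrt p\,\|B\|_2$.

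Let $\theta$ be the pair of lines spanned by $x$ and $y$. The joint law is invariant under $(Y,x,y)\mapsto(O_1YO_2^\top,O_1x,O_2y)$ for orthogonal $O_1,O_2$. So the two directions are uniform, mutually independent, and independent of $(|x|,|y|)$.

The stream of Lemma B.1 can therefore be generated as follows. Draw uniform unit vectors $u,v$. For each task, independently draw a uniform sign $\xi_m$ and radii $(\rho_m,\rho_m')$ with the law of $(|x|,|y|)$. Then draw $Y_m$ from its conditional law given $(x,y)=(\rho_mu,\xi_m\rho_m'v)$.

**Lemma B.2.** For directions $T,T'\in\mathbb R^{p\times p}$, define
$$
\mathcal D_1[T]=\Sigma^{-1/2}(\partial_T\Sigma)\Sigma^{-1/2},\qquad \mathcal D_2[T,T']=\Sigma^{-1/2}(\partial_T\partial_{T'}\Sigma)\Sigma^{-1/2}.
$$
In both ensembles:

1. $\|\mathcal D_1[T]\|_F\le C\tau\|T\|_F$.
2. For $\|N\|_F\le1$, the bilinear form $\langle N,\mathcal D_2[\cdot,\cdot]\rangle$ has operator norm at most $C\tau^2$ and Hilbert–Schmidt norm at most $C\tau^2\chi(Y)$.
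3. The law $\nu$ is even and regular.

*Proof.* In Ensemble I we have $\Sigma\succeq I/2$ and $\mathcal D_2=0$, so the claims are immediate.

In Ensemble II put $\Omega=\Sigma^{-1}$, $X=B(T)$ and $X'=B(T')$. Since $1-s+s^2\ge\frac34\max\{1,s^2\}$ for real $s$, we have $\|\Sigma\|_2\le4/3$. For the same reason, each of
$$
\Sigma^{1/2}B,\qquad \Sigma B,\qquad \Sigma B^2,\qquad \Sigma-I\tag{B.3}
$$
has norm at most $C\min\{1,\|B\|_2\}$. Now $\partial_T\Omega=-X+XB+BX$ and $\mathcal D_1[T]=-\Sigma^{1/2}(\partial_T\Omega)\Sigma^{1/2}$. This proves part 1.

The matrix $\mathcal D_2[T,T']$ equals
$$
\Sigma^{1/2}\{(\partial_T\Omega)\Sigma(\partial_{T'}\Omega)-XX'\}\Sigma^{1/2}
$$
plus the same expression with $T,T'$ exchanged. Expand it, combining $X\Sigma X'-XX'=X(\Sigma-I)X'$. We obtain nine terms $\pm F_1XF_2X'F_3$. In each, all three factors $F_i$ have bounded norm, and at least one appears in (B.3). The form $(X,X')\mapsto\operatorname{tr}(N^\top F_1XF_2X'F_3)$ thus has bounded operator norm. Its Hilbert–Schmidt norm is
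$$
\|F_3N^\top F_1\|_F\|F_2\|_F\le C\sqrt p\,\|B\|_2 .
$$
Since $\|X\|_F=\sqrt2\tau\|T\|_F$, part 2 follows.

Finally, $\partial_T^2\log\det\Omega=2\operatorname{tr}(\Sigma X^2)-\|\mathcal D_1[T]\|_F^2\ge-C\tau^2\|T\|_F^2$, so $\nu$ is regular. Evenness is a case of orthogonal invariance. ∎

By (B.2) and a net argument, $\|Y\|_2\le C\sqrt p$ with probability at least $1-e^{-p}$, and $\mathbb E\|Y\|_2^2\le Cp$. In particular $\mathbb E\chi^2\le C\tau^2p^2$ in Ensemble II.

**Lemma B.3.** Let $K=\log(2/\epsilon)\ge2$, $n\ge1$ and $n\tau^2K^2\le c$. If $\phi$ has values in $[\epsilon,2]$, then $h(Y)=\mathbb E[\phi(\theta)\mid Y]$ satisfies
$$
\|h\|_{L^n(\nu)}\le\exp\{Cn\tau^4K^4(1+\mathbb E\chi^2)\}\,\mathbb E\phi .
$$

*Proof.* Let $\mathrm{He}_j$ be the Hermite tensor of order $j$, and put $\mathsf N_j=\mathbb E[\phi\,\mathrm{He}_j(\Sigma^{-1/2}w)\mid Y]$. The Gaussian density $\varphi_\Sigma$ obeys $\partial_T\varphi_\Sigma=\frac12\langle\partial_T\Sigma,\nabla_w^2\varphi_\Sigma\rangle$. Hence
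$$
\partial_Th=\tfrac12\langle\mathcal D_1[T],\mathsf N_2\rangle,\qquad
\partial_T\partial_{T'}h=\tfrac12\langle\mathcal D_2[T,T'],\mathsf N_2\rangle+\tfrac14\langle\mathcal D_1[T]\otimes\mathcal D_1[T'],\mathsf N_4\rangle .
$$
By Gaussian hypercontractivity, the pairing of $\mathrm{He}_j$ with a unit tensor has $L^K$ norm at most $K^{j/2}\sqrt{j!}$. Conditionally on $Y$, we also have $\|\phi\|_{K/(K-1)}\le h(2/h)^{1/K}\le eh$. Hölder's inequality gives $\|\mathsf N_j\|_F\le CK^{j/2}h$ for $j=2,4$.

Put $g=\log h$, so that $\nabla^2g=\nabla^2h/h-\nabla g\nabla g^\top$. Lemma B.2 yields $|\nabla g|\le C\tau K$ and, with $\lambda=C\tau^2K^2$,
$$
\|\nabla^2g\|_{\rm op}\le\lambda,\qquad \|\nabla^2g\|_{\rm HS}\le\lambda(1+\chi).
$$
Replacing $Y$ by $-Y$ changes the conditional law of $(x,y)$ to that of $(x,-y)$, which spans the same lines. So $g$ is even and $\mathbb E\nabla g=0$. The first inequality in (B.2), applied to each coordinate of $\nabla g$, gives
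$$
\mathbb E|\nabla g|^2\le4\lambda^2(1+\mathbb E\chi^2).
$$
The function $|\nabla g|$ is $\lambda$-Lipschitz, so it is sub-Gaussian about its mean at scale $\lambda$. As $n\lambda$ is small, the third inequality in (B.2) gives
$$
\mathbb Ee^{n(g-\mathbb Eg)}\le\mathbb Ee^{2n^2|\nabla g|^2}\le\exp\{Cn^2\lambda^2(1+\mathbb E\chi^2)\}.
$$
Take $n$-th roots and use $e^{\mathbb Eg}\le\mathbb Eh=\mathbb E\phi$. ∎

**Proposition B.4.** Suppose $b\ge p$, $M\le p^4$, and
$$
b\tau^2\log^2p\le c,\qquad Mb\tau^4(1+\mathbb E\chi^2)\log^4p\le c.\tag{B.4}
$$
On the stream of either ensemble, let $T$ be the output of a $b$-bit estimator at any task, with $\|T\|_2\le1$. Then
$$
\mathbb P\big(|u^\top Tv|>C/\log p\big)\le Cp^{-5}.
$$

*Proof.* Fix the seed, and take $\epsilon=p^{-13}$ and $n=2b$. Lemma B.3 gives (B.1). Apply Lemma B.1 to the preceding state. The probability is then at most $156p^{-5}$, plus 12 times its supremum over rules $T=T(Y)$ that see a single draw.

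For a single draw, $|u^\top Tv|=|x^\top Ty|/(|x||y|)$. When $\|Y\|_2\le C\sqrt p$, we have $\|\Sigma-I\|_2\le C\tau\sqrt p$. The conditional mean of $x^\top Ty$ is then at most $C\tau p^{3/2}$ in absolute value. By concentration of Gaussian quadratic forms, outside an event of probability $Ce^{-c\sqrt p}$,
$$
|x|^2,|y|^2\in[p/2,2p],\qquad |x^\top Ty|\le C\tau p^{3/2}+p^{3/4}.\tag{B.5}
$$
Since $\tau\sqrt p\le1/\log p$, the claim follows. ∎

## Appendix C. Proof of Theorem 4.2

Appendix A gives a prior with risk at least $cr^2$ at each task. This suffices if $p$ is bounded or $M>p^2$. Otherwise it is enough to find a prior for the second term, and to use whichever prior gives the larger bound.

Extra memory can only help, so we may assume $b\ge p\sqrt M$. With a small constant $c_0$, set
$$
\tau^2=\frac{c_0}{b\log^2p},\qquad a=\tau p,\qquad \gamma=\tau^2p\le\frac{c_0}{\sqrt M\log^2p}.
$$
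Then (B.4) holds in Ensemble II, because $M/b\le1$ and $Mp^2/b^2\le1$.

### C.1 One direction in independent Gaussian noise

**Proposition C.1.** There is a law on $[a/4,2a]$ with the following property. Let $u,v$ be uniform unit vectors, $\xi_m$ uniform signs, $\alpha_m$ draws from this law and $G_m$ standard Gaussian matrices, all independent. Put
$$
Y_m=\xi_m\alpha_muv^\top+3G_m .\tag{C.1}
$$
If $T$ is the output of a $b$-bit estimator at any task and $\|T\|_2\le1$, then $\mathbb E|u^\top Tv|\le C/\log p$.

*Proof.* For symmetric $F,F'$, write $F\otimes F'$ for the operator $X\mapsto FXF'$.

**Step 1: the conditional law in Ensemble II.** The joint density of $(Y,x,y)$ is proportional to
$$
\exp\Big\{-\tfrac12\|Y\|_F^2-\tfrac12|w|^2+\tau x^\top Yy-\tfrac{\tau^2}2\big(|Y^\top x|^2+|Yy|^2\big)\Big\}.
$$
Let $\tilde u,\tilde v$ be the directions of $x,y$, and put $s=\tau^2|x|^2$ and $s'=\tau^2|y|^2$. Given $(x,y)$, the matrix $Y$ is Gaussian with mean $\alpha\tilde u\tilde v^\top$ and covariance $\mathsf V$, where
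$$
\alpha=\frac{\tau|x||y|}{1+s+s'},\qquad \mathsf V=\big(I+s\,\tilde u\tilde u^\top\otimes I+s'\,I\otimes\tilde v\tilde v^\top\big)^{-1}.
$$
We have $\operatorname{Var}(|x|^2\mid Y)\le Cp$. By Lemma B.2, $\mathbb E[|x|^2\mid Y]$ is $C\tau\sqrt p$-Lipschitz in $Y$. So (B.2) gives $\operatorname{Var}s\le C\tau^4p$. Also $\mathbb Es^2\le C\gamma^2$, and $s'$ has the same law as $s$.

Put $\beta=\mathbb E[s/(1+s)]\le2\gamma$. The eigenvalues of $\mathsf V$ other than one are $1/(1+s)$ and $1/(1+s')$, each $p-1$ times, and $1/(1+s+s')$ once. Therefore
$$
\mathsf V=I-\beta\big(\tilde u\tilde u^\top\otimes I+I\otimes\tilde v\tilde v^\top\big)+\mathsf E,\qquad \mathbb E\|\mathsf E\|_F^2\le C\gamma^2,\tag{C.2}
$$
and $\|\mathsf E\|_F$ depends only on the radii.

By (B.5), $\alpha\in[a/4,2a]$ outside an event of probability $Ce^{-c\sqrt p}$. The law in the proposition is that of $\alpha$ clipped to this interval. Since $M\le p^2$, it suffices to prove the claim for the unclipped law.

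**Step 2: the part of the noise to be revealed.** Let $J=\lceil\log p\rceil$. Start with $\Gamma_{-1}=\Gamma_{-1}'=0$, $\Gamma_0=\Gamma_0'=I$ and $H_0=H_0'=0$. In round $j=1,\dots,J$, put
$$
D_j=J\beta(\Gamma_{j-1}-\Gamma_{j-2}),\qquad D_j'=J\beta(\Gamma_{j-1}'-\Gamma_{j-2}').
$$
Given $u,v$ and the earlier rounds, draw independently for all $m\le M$
$$
X_{mj}\sim N(0,\ I+uu^\top\otimes D_j'),\qquad X_{mj}'\sim N(0,\ I+D_j\otimes vv^\top).
$$
With $E_j=I-(I+D_j')^{-1}$, the likelihood of $X_{mj}$ is proportional to $\exp(\frac12u^\top X_{mj}E_jX_{mj}^\top u)$, with a normalizer that does not depend on $u$. Define
$$
H_j=H_{j-1}+\frac1p\sum_m\big\{X_{mj}E_jX_{mj}^\top-(\operatorname{tr}E_j)I\big\},\qquad \Gamma_j=(\lambda_jI-H_j)^{-1},
$$
where $\lambda_j>\lambda_{\max}(H_j)$ is chosen so that $\operatorname{tr}\Gamma_j=p$. Define $H_j',\Gamma_j'$ in the same way from $D_j$ and the transposes of the $X_{mj}'$.

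Declare failure if $\|\Gamma_j-\Gamma_{j-1}\|_2$ or $\|\Gamma_j'-\Gamma_{j-1}'\|_2$ exceeds $4^{-j}$. In that case freeze both sequences at their previous values. Thus $\Gamma_j$ and $\Gamma_j'$ lie between $\frac23I$ and $\frac43I$ for all $j\ge0$.

We claim that failure has probability at most $2Je^{-p}$. Condition on $u,v$ and on successful earlier rounds. Then $d:=\|D_j'\|_2\le J\beta4^{1-j}$, so $\sqrt M\,d\le C4^{-j}/\log p$. For a unit vector $z$, the vectors $X_{mj}^\top z$ are i.i.d. $N(0,I+\langle z,u\rangle^2D_j')$. So $z^\top(H_j-H_{j-1})z$ has mean at most $2Md^2$ in absolute value. By concentration of Gaussian quadratic forms, it deviates from its mean by more than $C\sqrt M\,d$ with probability at most $e^{-4p}$. A net of size $9^p$ gives
$$
\|H_j-H_{j-1}\|_2\le C\sqrt M\,d
$$
with probability at least $1-e^{-p}$. Monotonicity of $\operatorname{tr}(\lambda I-H)^{-1}$ in $\lambda$ and $H$ gives $|\lambda_j-\lambda_{j-1}|\le\|H_j-H_{j-1}\|_2$. Hence $\|\Gamma_j-\Gamma_{j-1}\|_2\le C\sqrt M\,d\le4^{-j}$. The primed case is identical, and the claim follows.

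**Step 3: completing the noise.** Put $X_m=J^{-1/2}\sum_j(X_{mj}+X_{mj}')$. Given everything so far, draw independently
$$
X_m^\circ\sim N(0,\mathsf V^\circ),\qquad \mathsf V^\circ=7I-\beta\big(uu^\top\otimes\Gamma_{J-1}'+\Gamma_{J-1}\otimes vv^\top\big).
$$
The array $(X_m+X_m^\circ)_{m\le M}$ is a sum of $J+1$ centered, conditionally Gaussian increments. Their conditional covariances telescope to $9I$, whether or not failure occurs.

Fix a linear functional of the array. Let $\Lambda_j$ be its value on the first $j$ increments, and let $\upsilon_j$ be the accumulated conditional variance. Given $u,v$, the process $\exp(i\Lambda_j+\upsilon_j/2)$ is a martingale, and $\upsilon_{J+1}$ is deterministic. So the array has the characteristic function of $N(0,9I)$ and is independent of $u,v$. We may therefore take $3G_m=X_m+X_m^\circ$ in (C.1).

**Step 4: the posterior.** Condition on all $X_{mj},X_{mj}'$, and assume no failure. Write $\Gamma=\Gamma_J$ and $\Gamma'=\Gamma_J'$. The likelihood factorizes, so $u$ and $v$ are independent. Their densities on the sphere are proportional to $e^{-pt/2}$ and $e^{-pt'/2}$, where $t=u^\top\Gamma^{-1}u$ and $t'=v^\top\Gamma'^{-1}v$. Both $t$ and $t'$ lie in $[3/4,3/2]$. Define the unit vectors
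$$
\tilde u=(t\Gamma)^{-1/2}u,\qquad \tilde v=(t'\Gamma')^{-1/2}v .
$$
If $\tilde u$ were uniform, $u$ would be the direction of an $N(0,\Gamma)$ vector, with density proportional to $t^{-p/2}$. So the actual density of $\tilde u$ with respect to the uniform law is proportional to $(te^{1-t})^{p/2}$. This function lies between $e^{-Cp(t-1)^2}$ and one.

Under the uniform law, $1/t=\tilde u^\top\Gamma\tilde u$ has mean one and variance at most $C/p$. By Jensen's inequality, the normalizer is at least $c$. The same holds for $\tilde v$. Consequently
$$
(\tilde u,\tilde v)\text{ has density at most }C,\qquad \mathbb E\{(t-1)^2+(t'-1)^2\}\le C/p.\tag{C.3}
$$

**Step 5: simulation.** Let $\widetilde Y_m$ be the stream of Ensemble II with directions $\tilde u,\tilde v$, using the signs and radii that define $\xi_m,\alpha_m$. Let $\varrho$ be $\sqrt{tt'}$ rounded down to a multiple of $p^{-2}$. Then $\varrho^2\Gamma\otimes\Gamma'\preceq4I$. With fresh Gaussian matrices $X_m^\bullet\sim N(0,\ 7I-\varrho^2\Gamma\otimes\Gamma')$, put
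$$
Y_m^{\rm sim}=X_m+\varrho\,\Gamma^{1/2}\widetilde Y_m\Gamma'^{1/2}+X_m^\bullet .\tag{C.4}
$$
Condition also on $u,v$, the signs and the radii. Both $(Y_m-X_m)_m$ and $(Y_m^{\rm sim}-X_m)_m$ are then sequences of independent Gaussian matrices, with covariances between $3I$ and $7I$. Since $uv^\top=\sqrt{tt'}\,\Gamma^{1/2}\tilde u\tilde v^\top\Gamma'^{1/2}$, their means differ by at most $C\alpha_mp^{-2}$ in Frobenius norm. By (C.2), the simulated covariance is
$$
7I-\beta\varrho^2\big(t^{-1}uu^\top\otimes\Gamma'+t'^{-1}\,\Gamma\otimes vv^\top\big),
$$
up to an error of Frobenius norm at most $4\|\mathsf E_m\|_F$. Its Frobenius distance from $\mathsf V^\circ$ is therefore at most
$$
C\beta\sqrt p\,\big(|t-1|+|t'-1|+p^{-2}+4^{-J}\big)+4\|\mathsf E_m\|_F .
$$
By (C.2) and (C.3), this has mean square at most $C\gamma^2$.

For Gaussian laws with covariances in this range, the Kullback–Leibler divergence is at most a constant times the sum of the squared distances between means and between covariances. Its expected total over the $M$ tasks is at most $C(M\gamma^2+1/p)$. Apply Pinsker's inequality and add the failure probability. The laws of $(u,v,(Y_m))$ and $(u,v,(Y_m^{\rm sim}))$ are within total variation $C/\log^2p$.

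**Step 6: the memory bound.** It remains to treat the output $T$ on the simulated stream. Condition only on the revealed matrices, as in Step 4. The scalar $\varrho$ takes at most $2p^2$ values. For each fixed value, composing (C.4) with the estimator gives a $b$-bit estimator on the stream $(\widetilde Y_m)$. Let it output $\frac34\Gamma^{1/2}T\Gamma'^{1/2}$, which has norm at most one.

Apply Proposition B.4 to each of these estimators. The density bound in (C.3) and a union bound over the values of $\varrho$ give
$$
|u^\top Tv|=\sqrt{tt'}\,\big|\tilde u^\top\Gamma^{1/2}T\Gamma'^{1/2}\tilde v\big|\le C/\log p
$$
outside an event of probability $Cp^{-3}$. Since $|u^\top Tv|\le1$ always, the proposition follows. ∎

### C.2 From one direction to $r$

*Proof of Theorem 4.2.* Take $r$ independent copies of the signal in Proposition C.1, and put
$$
\Theta_m=\frac13\sum_{i=1}^r\xi_{mi}\alpha_{mi}u_iv_i^\top .
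$$
Then $\|\Theta_m\|_F\le ra\le r\sqrt p$, so the sequence lies in $\mathcal C(p,r)$. The independent signs give $\mathbb E\|\Theta_m\|_F^2\ge ra^2/144$.

Since $r\le p$, the matrices $[u_1,\dots,u_r]$ and $[v_1,\dots,v_r]$ have bounded operator norm outside an event of probability $Ce^{-cp}$. Off that event, $\|\Theta_m\|_2\le C_1a$ for a universal $C_1$.

Let $C_1aT$ be the Frobenius projection of $\widehat\Theta_m$ onto the operator-norm ball of radius $C_1a$. When $\Theta_m$ lies in this ball,
$$
\|\widehat\Theta_m-\Theta_m\|_F^2\ge\|C_1aT-\Theta_m\|_F^2\ge\|\Theta_m\|_F^2-Ca^2\sum_i|u_i^\top Tv_i| .
$$
For each $i$, regard the other $r-1$ signals as part of the seed. Proposition C.1 gives $\mathbb E|u_i^\top Tv_i|\le C/\log p$. Therefore
$$
\mathbb E\|\widehat\Theta_m-\Theta_m\|_F^2\ge\frac{ra^2}{144}-Cr^2a^2e^{-cp}-\frac{Cra^2}{\log p}\gtrsim ra^2=\frac{c_0\,rp^2}{b\log^2p}.\qquad∎
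$$

## Appendix D. Proof of Theorem 4.3

If $p<Cr\ell$, the risk is at most $Mp^2\lesssim Mr^2\ell^2$. Assume otherwise, so that $k\le p$. Let $\mathcal A$ be the event that $\|G_m^{[1]}\|_2\le3\sqrt p$ for all $m$. Its complement has probability at most $Me^{-p/2}$.

**Lemma D.1.** On $\mathcal A$, step 1 of Algorithm 1 always ends with $\|(I-P_D)Y_m^{[1]}\|_2\le12\sqrt p$.

*Proof.* Write $U=U_M$ and $\Psi=R^{-2}I+U^\top(I-P_D)U$. A candidate vector has the form $U\alpha+e$, with $|\alpha|\le R$ and $|e|\le4\sqrt p$. So it passes the norm test. The vector $f=(I-P_D)U\alpha$ satisfies $|f|\ge9\sqrt p$.

Let $w$ be the unit vector along $(I-P_D)(U\alpha+e)$. Then $\langle w,U\alpha\rangle^2=\langle w,f\rangle^2\ge|f|^2-16p$. By Cauchy–Schwarz,
$$
w^\top U\Psi^{-1}U^\top w\ge\frac{\langle w,U\alpha\rangle^2}{\alpha^\top\Psi\alpha}\ge\frac{|f|^2-16p}{|f|^2+1}\ge\frac12 .
$$
Appending the vector replaces $\Psi$ by $\Psi-U^\top ww^\top U$, which at least halves its determinant. The determinant can fall by a total factor of at most $(1+R^2)^r$. So the loop never requests more than $k_0$ vectors. ∎

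We use the multivariate Golden–Thompson inequality (Sutter et al., 2017, Corollary 3.3, in the operator-norm limit). For Hermitian $H_m$, and $\zeta$ as in Algorithm 1, it states that
$$
\lambda_{\max}\Big(\sum_mH_m\Big)\le\mathbb E\log\Big\|\prod_me^{(1+i\zeta)H_m}\Big\|_2.\tag{D.1}
$$

**Lemma D.2.** Fix positive semidefinite $N_1,\dots,N_M$, and let $P_m$ project onto the span of $Q_m$. For every rank-$k$ orthogonal projector $P$,
$$
\sum_m\mathbb E\operatorname{tr}\{(P-P_{m-1})N_m\}\le\frac{3k\log(ep)}\eta+k\eta\sum_m\|N_m\|_2^2e^{2\eta\|N_m\|_2}.
$$

*Proof.* Put $\operatorname{vol}X=\det(X^*X)^{1/2}$ and $E_m=e^{(1+i\zeta)\eta N_m}$. Let $\Pi_m=E_M\cdots E_{m+1}$ and $\psi_m=\mathbb E\log\operatorname{vol}(\Pi_mQ_m)$.

By Cauchy–Binet, $z\mapsto\log\operatorname{vol}(\Pi(Q+zX))$ is the logarithm of the norm of a polynomial vector, so it is subharmonic on $\mathbb C$. The rounding error is phase invariant, so rounding cannot decrease the expected log-volume. Orthonormalization divides the volume by $\operatorname{vol}(E_mQ_{m-1})$. Hence
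$$
\psi_m\ge\psi_{m-1}-\mathbb E\log\operatorname{vol}(E_mQ_{m-1}).
$$
Also $\log\operatorname{vol}Q_m\le k/M$, so $\psi_M\le k$. From $\log\det X\le\operatorname{tr}(X-I)$ and $E_m^*E_m=e^{2\eta N_m}$, we get
$$
\log\operatorname{vol}(E_mQ_{m-1})\le k/M+\eta\operatorname{tr}(P_{m-1}N_m)+k\eta^2\|N_m\|_2^2e^{2\eta\|N_m\|_2}.
$$

It remains to bound $\psi_0$ from below. Let $\sigma_1,\dots,\sigma_k$ be the top singular values of $\Pi_0$, with right singular frame $F$. Then $\operatorname{vol}(\Pi_0Q_0)\ge\sigma_1\cdots\sigma_k|\det F^*Q_0|$. Applying (D.1) on the $k$-th exterior power of $\mathbb C^p$ gives
$$
\mathbb E\log(\sigma_1\cdots\sigma_k)\ge\eta\sum_m\operatorname{tr}(PN_m).
$$
Write $Q_0=G(G^*G)^{-1/2}$ with $G$ standard complex Gaussian. By Gram–Schmidt, $|\det F^*G|^2$ is a product of Gamma variables of shapes $1,\dots,k$, so its expected logarithm is at least $-k$. Hadamard's and Jensen's inequalities give $\mathbb E\log\det G^*G\le k\log p$. Thus
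$$
\psi_0\ge\eta\sum_m\operatorname{tr}(PN_m)-\tfrac k2\log(ep).
$$
Summing the recursion proves the lemma. ∎

*Proof of Theorem 4.3.* Condition on all first copies, on the event $\mathcal A$. Let $D_m$ be the span after step 1 at task $m$, and put $\Delta_m=(I-P_{D_m})\Theta_m/\sqrt3$. These matrices are now deterministic, and $\|\Delta_m\|_2\le15\sqrt p$ by Lemma D.1. Their columns lie in $\operatorname{span}U_M+D_M$. This space is contained in the range of some rank-$k$ projector $P$.

The matrix $T_m-\Delta_m$ is standard Gaussian and independent of $P_{m-1}$. So $\mathbb EN_m=\Delta_m\Delta_m^\top+pI$ and $\mathbb E[\|N_m\|_2^2e^{2\eta\|N_m\|_2}]\le Cp^2$. The $N_m$ do not depend on $\zeta$, $Q_0$ or the dither, so Lemma D.2 applies. It gives
$$
\sum_m\mathbb E\|(I-P_{m-1})\Delta_m\|_F^2\lesssim kp\sqrt M\log(ep).
$$
The columns of $P_{D_m}\Theta_m$ and of $\operatorname{Re}(P_{m-1}\Delta_m)$ lie in $\mathcal U_m$. Therefore
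$$
\|(I-P_{\mathcal U_m})\Theta_m\|_F^2\le3\|(I-P_{m-1})\Delta_m\|_F^2 .
$$
The same argument applies to the row side. The third copy is independent of both subspaces, which have dimension at most $3k$. Hence
$$
\mathbb E\|\widehat\Theta_m-\Theta_m\|_F^2\le27k^2+\mathbb E\|(I-P_{\mathcal U_m})\Theta_m\|_F^2+\mathbb E\|\Theta_m(I-P_{\mathcal V_m})\|_F^2 .
$$
Summed over $m$, the last two terms receive at most $2M^2R^2e^{-p/2}\le1$ from $\mathcal A^c$. Since $k\lesssim r\ell$, the theorem follows. ∎

## Appendix E. Proof of Theorem 4.5

Use Ensemble I with
$$
\tau^2=\frac{c_0}{(b+\sqrt{Mb})\log^2(ep)} .
$$
If $p$ is bounded or $\tau p\le1$, the constant lower bound of Appendix A suffices. Otherwise $M\le p^4$, and (B.4) holds because $\chi=0$.

Given $w=(x,y)$, the negative log-density of $Y$ on its convex support is, up to a constant,
$$
\tfrac12\|Y\|_F^2+\tfrac12\log\det(I+B)+\tfrac12w^\top(I+B)^{-1}w .
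$$
The middle term has Hessian at least $-C\tau^2I$, and the last term is convex. So this conditional law is regular.

By invariance under the orthogonal maps that fix $x$ and $y$, the conditional mean is $\alpha\,xy^\top/(|x||y|)$. Here $\alpha$ depends only on the radii, and $|\alpha|\le3\sqrt p$. Take $\Theta_m=\xi_m\alpha_muv^\top$. Given $u,v$, the signs and the radii, the matrices $Y_m-\Theta_m$ are independent and centered. By (B.2), they satisfy Assumption SG after the whole model is divided by $\sqrt2$, which only halves the risk.

The signal is large enough, because
$$
\mathbb E[\alpha|x||y|]=\mathbb E[x^\top Yy]=\tau\,\mathbb E\|Y\|_F^2\ge\tau p^2/2,\qquad \mathbb E|x|^2|y|^2\le3p^2 .
$$
Cauchy–Schwarz gives $\mathbb E\alpha^2\ge\tau^2p^2/12$.

Let $\check\Theta$ be a best rank-one approximation of $\widehat\Theta_m$. Put $T=\check\Theta/\|\check\Theta\|_F$, with $T=0$ if $\check\Theta=0$. Since $\Theta_m$ has rank at most one,
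$$
4\|\widehat\Theta_m-\Theta_m\|_F^2\ge\|\check\Theta-\Theta_m\|_F^2\ge\alpha_m^2\{1-(u^\top Tv)^2\}.
$$
By Proposition B.4, the last factor is at least $1/2$ outside an event of probability $Cp^{-5}$. Since $\alpha_m^2\le9p$ and $\tau p>1$,
$$
\mathbb E\|\widehat\Theta_m-\Theta_m\|_F^2\ge\tfrac18\big(\tau^2p^2/12-Cp^{-4}\big)\gtrsim\tau^2p^2 .\qquad∎
$$
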